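# Linear-Size Hessian Summaries for Collaborative Bundle Adjustment and SLAM with Bounded Odometry Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that eliminates its private poses from a collaborative estimation problem is left with a dense reduced Hessian on the shared landmarks. We study when this matrix has a spectral approximation of linear size. For bundle adjustment, we show that the reduced Gauss–Newton Hessian is exactly a sum of squares of linear forms in at most seven landmarks each. Hence $O(m/\eta^2)$ such forms approximate it within a factor $1+\eta$ on $m$ landmarks, for any number of images. For problems with odometry and loop closures, we prove a least-squares finiteness principle. It gives linear size on every pose graph and for arbitrary landmark observations, with distortion proportional to the anisotropy of the pose-to-pose measurements. As a consequence, with exact local arithmetic, a Levenberg–Marquardt step for bundle adjustment, or for SLAM with bounded anisotropy, can be computed to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds and $O(n\log(m\kappa/\epsilon))$ bits. Here $n$ is the sum of the agents' map sizes and $\kappa$ is the condition number. We prove that $\Omega(n\log(1/\epsilon))$ bits are necessary when $\epsilon$ is polynomially small in the number of agents. In the general linear measurement model, unbounded anisotropy forces summaries of $\Omega(m^2)$ bits.

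## I. Introduction

In collaborative bundle adjustment (BA) and simultaneous localization and mapping (SLAM), several agents build one map with the help of a server. Each agent can eliminate its own poses from the linearized problem. What remains is a *reduced Hessian* $S_i$ on the $m_i$ landmarks that the agent has seen, and this matrix is generally dense.

There are three standard ways to proceed. Sending $S_i$ costs order $m_i^2$ numbers [2]. Sending the measurements has a cost that grows with mission time. Tian et al. [1] send only the diagonal blocks of $S_i$ and iterate with lazy uploads. Their messages have linear size, but their iteration bound depends polynomially on the conditioning.

This leaves a basic question. Can a message of roughly the size of the block diagonal do the work of the whole matrix? We show that for BA it always can, and we identify what governs the answer when poses are also measured relative to each other.

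**Contributions.**

- Without pose-to-pose measurements, $S_i$ has a $(1+\eta)$-approximation of size $O(m_i/\eta^2)$ (Theorem 1). This covers all three examples in [1].
- On an arbitrary pose graph, $S_i$ has an approximation of size $O(m_i)$ and distortion $O(\chi)$, where $\chi$ is the anisotropy of the pose-to-pose measurements (Theorem 2). The landmark observations may be rank deficient and arbitrarily ill conditioned. Anisotropy needs to be controlled only between well-localized keyframes. This is the main technical result.
- When the distortion is bounded, a deterministic lazy protocol computes a Levenberg–Marquardt (LM) step with $O(\sum_i m_i\log(m\kappa/\epsilon))$ bits. Its number of rounds is independent of $\kappa$ (Theorem 3).
- The bit count is optimal at high accuracy (Theorem 4). In the general linear model, the dependence of the distortion on $\chi$ is optimal up to logarithmic factors (Theorem 5).

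### Preliminaries on Quadratic Forms

We identify a symmetric matrix $S$ with the form $S(v)=\|v\|_S^2=v^\top Sv$. The vector $v$ has one block per landmark. A form has *width* $k$ if it is a finite sum of squares of linear forms that each involve at most $k$ landmarks. This is a block version of factor width [3]. A form $F$ approximates $S$ with *distortion* $K$ if $S\preceq F\preceq KS$.

We use the theorem of Batson, Spielman and Srivastava [4]. Given linear forms $\phi_j$ on $\mathbb R^d$ and $t>1$, one can compute weights $s_j\ge0$, at most $\lceil td\rceil$ of them nonzero, such that

$$\sum_j\phi_j^2\;\preceq\;\sum_js_j\phi_j^2\;\preceq\;\Big(\frac{\sqrt t+1}{\sqrt t-1}\Big)^2\sum_j\phi_j^2. \tag{1}$$

This reduces the number of terms but does not shorten them. The difficulty is therefore to bound the width.

## II. Related Work

DDF-SAM [2] exchanges dense marginals. Sparse information filters [5] and factor recovery [6] replace marginals by sparse ones, without a worst-case spectral guarantee of the kind proved here. The closest result is due to Tian and How [7], who sparsify reduced Hessians for rotation averaging and translation estimation. Their Hessians are equal or close to graph Laplacians, a class that is closed under elimination. Connection Laplacians have a similar closure property [8]. General matrix-weighted Laplacians do not [9], and closely related systems can encode arbitrary linear equations [10]. Camera observations fall outside the closed classes.

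For general distributed least squares in $d$ unknowns, the high-accuracy protocol of Ghadiri et al. [11] has a communication term of order $d^2$. We avoid such a term by using the structure of geometric estimation. Our solver combines familiar ingredients: heavy-ball iteration [12], quantization on shrinking grids [13], and lazy uploads [14].

Two other ideas are borrowed. The determinant identity behind Theorem 1 is classical and underlies volume sampling [15], [16]. The proof of Theorem 2 follows the plan of the finiteness principle for Lipschitz selections, due to Shvartsman [17] and Brudnyi and Shvartsman [18]; see also [19]. That plan lowers the dimension of affine constraints by passing to pairs, and then projects back. Those theorems control a maximum over pairs of points. We need a two-sided comparison of quadratic energies that is linear in the data. To our knowledge, this comparison and the resulting linear-size summaries are new.

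## III. The Collaborative Estimation Problem

We use the formulation of [1]. There are $N$ agents, and the cost is $f=\sum_i\frac12\|r_i(x_i,y)\|^2$. The private variable $x_i$ consists of *poses* of dimension $p\ge2$. The shared variable $y$ consists of $m$ *landmarks* of dimension $q$. Both $p$ and $q$ are constants.

Agent $i$ sees $m_i$ landmarks, the server knows which ones, and every landmark is seen by some agent. Let $E_i$ restrict a vector to the landmarks of agent $i$, and put $n=\sum_im_i$.

At the current estimate, the LM model is

$$\widehat m(u,v)=\sum_i\Big(\tfrac12\|r_i+J_is_i\|^2+\tfrac\lambda2\|s_i\|^2\Big),\qquad s_i=(u_i,E_iv).$$

Write

$$M_i=J_i^\top J_i+\lambda I=\begin{bmatrix}A_i&C_i\\C_i^\top&B_i\end{bmatrix},\qquad J_i^\top r_i=\begin{bmatrix}g_{ix}\\g_{iy}\end{bmatrix}.$$

The best private update for a given $v$ is $u_i^\star(v)=-A_i^{-1}(C_iE_iv+g_{ix})$. Eliminating it gives

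$$S_i=B_i-C_i^\top A_i^{-1}C_i,\qquad w_i=g_{iy}-C_i^\top A_i^{-1}g_{ix}.$$

With $S=\sum_iE_i^\top S_iE_i$ and $v^\star=-S^{-1}\sum_iE_i^\top w_i$, we have

$$\widehat m(u,v)-\min\widehat m\;\ge\;\tfrac12\|v-v^\star\|_S^2, \tag{2}$$

with equality when $u=u^\star(v)$.

**Problem 1 (Collaborative LM step).** All parties know $\epsilon\in(0,\frac12]$ and positive numbers $\mu,L,\bar f$ such that $\mu I\preceq M_i\preceq LI$ and $f\le\bar f$. Put $\kappa=L/\mu$. Compute $(u,v)$ with

$$\widehat m(u,v)-\min\widehat m\le\epsilon\bar f,$$

so that the server holds $v$ and agent $i$ holds $(u_i,E_iv)$. The cost is the number of bits on all agent–server links, in both directions. Local arithmetic is exact and is not counted.

Throughout, each agent has a *pose graph* $(\mathcal V,\mathcal E)$, and the quadratic form of its matrix $M_i$ is

$$Q(u,v)=\sum_{e=\{a,b\}\in\mathcal E}\|u_a-u_b\|_{W_e}^2+\sum_o\big(h_o^\top u_{a(o)}-z_o(v)\big)^2. \tag{3}$$

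Here $u_a\in\mathbb R^p$ and $W_e\succeq0$. Each *observation* $o$ involves one pose $a(o)$ and a linear form $z_o$ in one landmark. Either $h_o$ or $z_o$ may vanish, so damping terms and priors count as observations. The agent's reduced Hessian is $\min_uQ(u,v)$.

**Example 1 (Bundle adjustment).** A reprojection residual involves one camera and one point, so $\mathcal E=\emptyset$ and $p=6$. The same holds for point cloud registration and object-based pose estimation as formulated in [1].

**Example 2 (Shared cameras).** If points are private and cameras are shared, then $\mathcal E=\emptyset$ and $p=3$. The matrix $S$ is the usual reduced camera system.

**Example 3 (SLAM with odometry and loop closures).** Add residuals that depend on relative poses $T_a^{-1}T_b\in\mathrm{SE}(3)$, and perturb poses as $\exp(u_a)T_a$. To first order, the relative pose is multiplied on the right by $\exp(\mathrm{Ad}_{T_b^{-1}}(u_b-u_a))$. Thus (3) holds at every linearization point, with

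$$W_e=\mathrm{Ad}_{T_b^{-1}}^\top\,\Omega_e\,\mathrm{Ad}_{T_b^{-1}},$$

where $\Omega_e$ is the Gauss–Newton matrix of the residual in the body frame. The choice of pose coordinates does not affect $S_i$.

## IV. Proposed Algorithm

Section IV-A constructs the summaries, Section IV-B describes how vectors are exchanged, and Section IV-C combines the two.

### A. Summarizing the Reduced Hessian

**Theorem 1 (No long paths).** *Suppose no path in the pose graph of agent $i$ contains more than $\ell$ poses. Then $S_i$ has width $(p+1)^\ell$. For every $\eta\in(0,1)$, it is approximated with distortion $1+\eta$ by a sum of $O(m_i/\eta^2)$ squares of that width.*

The width is seven in Example 1 and four in Example 2. A trajectory is a long path, so Example 3 needs a different argument and a hypothesis.

**Assumption 1.** There are $\chi\ge1$, $\rho\ge0$ and a possibly empty set $\mathcal K\subseteq\mathcal V$ of *keyframes* with the following properties.

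- **A1 (Anisotropy).** For each connected component of the pose graph with $\mathcal K$ removed, there are a matrix $G\succ0$ and scalars $\tau_e\ge0$ such that $\tau_eG\preceq W_e\preceq\chi\tau_eG$ on its edges.
- **A2 (Keyframes).** For $a\in\mathcal K$, the matrix $\Lambda_a=\sum_{o:a(o)=a}h_oh_o^\top$ is positive definite, and $\sum_{e\ni a}W_e\preceq\rho\Lambda_a$.

With $\mathcal K=\emptyset$ and $\rho=0$, nothing is assumed about the graph, the scalars $\tau_e$ or the observations. Condition A2 says that, given the map, a keyframe's own observations locate it about as well as its neighbors do.

**Theorem 2 (Arbitrary pose graphs).** *Under Assumption 1, $S_i$ is approximated with distortion*

$$4^{p-1}\chi\,(1+p\rho)$$

*by a form of width $p2^p$, or of width $2^p$ if $\mathcal K=\emptyset$. At twice this distortion, $O(m_i)$ squares suffice.*

The next lemma expresses $\chi$ in physical terms.

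**Lemma 1.** *In Example 3, suppose that every $\Omega_e$ has condition number at most $\chi_0$ in a fixed unit of length. Suppose also that, after $\mathcal K$ is removed, the positions in each component lie in a ball of radius $D$. Then A1 holds with $\chi=6\chi_0(1+D^2)$.*

The relevant length is thus the extent of the motion between keyframes, which can be much smaller than the map.

Both theorems lead to short messages.

**Lemma 2.** *Suppose $\mu I\preceq S_i\preceq LI$, and a form of constant width approximates $S_i$ with distortion $K_0$. Then some $\widetilde S_i$ approximates $S_i$ with distortion $K=4K_0$ and can be encoded in $O(m_i\log(mK\kappa))$ bits.*

We call $\widetilde S_i$ a *summary*. We may take $K=4$ under Theorem 1 with constant $\ell$, and $K=4^p\chi(1+p\rho)$ under Theorem 2.

### B. Lazy Communication in the Metric of the Summary

A sender and a receiver keep identical copies of a vector $\xi$. To *refresh $\xi$ toward $x$ with tolerance $\delta$*, the sender rounds each entry of $(x-\xi)/\delta$ toward zero and transmits the resulting integer vector $j$. Both parties then add $\delta j$ to $\xi$, after which $\|\xi-x\|_\infty\le\delta$.

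An entry $j_l$ is sent in a prefix code of length $O(\log(2+j_l^2))$. A coordinate that has drifted by less than $\delta$ is left unchanged and costs $O(1)$ bits.

We apply this rule after changing coordinates by $Z_i=\widetilde S_i^{1/2}$, which both parties can compute. This removes $\kappa$ from the cost of a refresh.

### C. The Full Protocol

Given a bound $K\ge2$ on the distortions, set

$$\theta=\frac{\sqrt K-1}{\sqrt K+1},\qquad\vartheta=\frac{\sqrt K}{\sqrt K+1},\qquad\delta_t=\vartheta^t\sqrt{\frac{2\bar f}{qn}},\qquad\bar t=\Big\lceil(\sqrt K+1)\ln\frac{36K}{\sqrt\epsilon}\Big\rceil.$$

> **Algorithm 1 (LM step from summaries)**
>
> 1. Each agent uploads $\widetilde S_i$. The server forms $P=(\sum_iE_i^\top\widetilde S_iE_i)^{-1}$. Set $v^0=v^{-1}=0$ and $\xi_i=\gamma_i=0$.
> 2. For $t=0,\dots,\bar t-1$:
>    - The server refreshes each $\xi_i$ toward $Z_iE_iv^t$ with tolerance $\delta_t$.
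>    - Agent $i$ refreshes $\gamma_i$ toward $Z_i^{-1}(S_iZ_i^{-1}\xi_i+w_i)$ with tolerance $\delta_t$.
>    - The server sets $v^{t+1}=v^t-(1+\theta)^2P\sum_iE_i^\top Z_i\gamma_i+\theta^2(v^t-v^{t-1})$.
> 3. The server obtains $v$ by rounding each entry of $v^{\bar t}$ to the nearest multiple of $\sqrt{\epsilon\bar f/(Lqn)}$. It sends $E_iv$ to agent $i$, who sets $u_i=u_i^\star(v)$.

**Remark 1 (Relation to [1]).** The architecture and the elimination step are those of [1]. The change is in the preconditioner. Like the block diagonal, a summary consists of $O(m_i)$ numbers, but its quality does not depend on the conditioning.

**Remark 2 (Implementation).** For fixed $p,q,\ell$, and given the data in Assumption 1, the constructions use polynomially many exact linear-algebra operations. Their exponents and constants are large, and we report no experiments. A summary is smaller than the raw Jacobian only when observations greatly outnumber shared elements, as in long missions or in Example 2.

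## V. Convergence Analysis

**Theorem 3.** *Suppose each agent satisfies the hypothesis of Theorem 1 with constant $\ell$, or Assumption 1. Let $K$ bound the resulting distortions in Lemma 2. Then Algorithm 1 solves Problem 1 in $O(\sqrt K\log(K/\epsilon))$ rounds, using*

$$O\big(n\log(m\kappa)+n\sqrt K\,\log K\,\log(K/\epsilon)\big)$$

*bits. In particular, $O(\log(1/\epsilon))$ rounds and $O(n\log(m\kappa/\epsilon))$ bits suffice in Examples 1 and 2, and in Example 3 when $\chi$ and $\rho$ are bounded.*

The usual analysis of inexact LM now applies to the nonlinear problem. Let $g$ and $M$ be the gradient at zero and the Hessian of $\widehat m$. Let $\mathrm{Retr}$ be a retraction that acts separately on each pose and landmark, and let $f^0>0$ be the initial cost.

**Corollary 1.** *Fix $\beta\ge1$. Repeatedly run Algorithm 1 with $\bar f=f^0$ and move to $\mathrm{Retr}((u,v)/\beta)$. Suppose that at each iterate the hypothesis of Theorem 3 and the bounds on $M_i$ hold with common $K,\mu,L$, and that*

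$$f(\mathrm{Retr}(s))\le f+\langle g,s\rangle+\tfrac\beta2\|s\|_M^2\quad\text{whenever }\|s\|_M\le2\|g\|_{M^{-1}}. \tag{4}$$

*Then an iterate with $\|g\|^2_{M^{-1}}\le4\epsilon f^0$ is reached within $\beta/\epsilon$ steps.*

*Suppose also that the iterates satisfy $\|g\|^2_{M^{-1}}\ge\sigma(f-f^\star)\ge0$ for some $\sigma>0$ and $f^\star\ge0$. Then $1+(4\beta/\sigma)\ln(\beta/\epsilon)$ steps suffice.*

The smoothness and Hessian assumptions of [1] imply (4) with $\beta=1$. The constants $\beta$ and $\sigma$ measure how well the centralized LM model fits the cost. They do not involve the preconditioner.

## VI. Lower Bounds

We use the standard communication model, in which messages are self-delimiting and silence carries no information. The first bound applies to all interactive protocols, even if downloads are free. It is a packing argument in the style of [13].

**Theorem 4.** *For all $N\ge1$ and $m\ge6$, there are a BA geometry with $n=Nm$ and a damping value $\lambda>0$ with the following property. Let $\epsilon\le(32N^2)^{-2}$ and $\bar f=1$. Any randomized protocol that solves Problem 1 with probability at least $2/3$, for all image measurements with $f\le1$, uploads $\Omega(n\log(1/\epsilon))$ bits in expectation on some input.*

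The geometry does not depend on $\epsilon$. Theorems 3 and 4 therefore match up to a constant factor once also $\epsilon\le1/(m\kappa)$.

The second bound concerns summaries in the general model (3). Its observation rows are chosen freely and are not claimed to come from pinhole cameras.

**Theorem 5.** *Let $m\ge2$, $K\ge1$ and $\chi\ge484K$. Consider forms (3) on $m$ landmarks whose pose graph is a union of paths, which satisfy A1 with $\mathcal K=\emptyset$, and which have $\kappa=O(\chi m^2)$. Any encoding from which their reduced Hessians can be recovered with distortion $K$ needs*

$$\Omega\big(m\min\{m,\sqrt{\chi/K}\}\big)$$

*bits in the worst case.*

For $m\ge\chi$, summaries of $O(m\log(m\kappa))$ bits must therefore have distortion $\Omega(\chi/\log^2m)$. Theorem 2 achieves $O(\chi)$.

Theorems 1 and 5 also give a dichotomy for families of pose graphs when the $W_e$ are unrestricted. If path lengths in the family are bounded, $O(m\log(m\kappa))$ bits give constant distortion. Otherwise the instances of Theorem 5 embed in the family, with $W_e=0$ on unused edges, and every fixed distortion needs $\Omega(m^2)$ bits.

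## VII. Conclusion

The reduced Hessian of bundle adjustment is dense, yet a linear number of short linear forms approximates it to any fixed relative accuracy. With odometry and loop closures, linear size remains possible at a distortion governed by their anisotropy. When that distortion is bounded, a collaborative LM step needs only logarithmically many bits per agent and observed landmark. Smaller constants and fast constructions are the main remaining steps toward practical use.

## References

[1] Y. Tian, A. S. Bedi, A. Koppel, M. Calvo-Fullana, D. M. Rosen, and J. P. How, "Distributed Riemannian optimization with lazy communication for collaborative geometric estimation," arXiv:2203.00851, 2022.

[2] A. Cunningham, M. Paluri, and F. Dellaert, "DDF-SAM: Fully distributed SLAM using constrained factor graphs," IROS, 2010.

[3] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, 2005.

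[4] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[5] S. Thrun et al., "Simultaneous localization and mapping with sparse extended information filters," *Int. J. Robot. Res.*, 2004.

[6] M. Mazuran, W. Burgard, and G. D. Tipaldi, "Nonlinear factor recovery for long-term SLAM," *Int. J. Robot. Res.*, 2016.

[7] Y. Tian and J. P. How, "Spectral sparsification for communication-efficient collaborative rotation and translation estimation," arXiv:2210.05020.

[8] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman, "Sparsified Cholesky and multigrid solvers for connection Laplacians," STOC, 2016.

[9] Y. Chen, S. Khanna, and H. Li, "On weighted graph sparsification by linear sketching," arXiv:2209.07729.

[10] R. Kyng and P. Zhang, "Hardness results for structured linear systems," FOCS, 2017.

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," STOC, 2024.

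[12] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, 1964.

[13] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[14] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," NeurIPS, 2018.

[15] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, 1990.

[16] M. Dereziński and M. K. Warmuth, "Unbiased estimates for linear regression via volume sampling," NeurIPS, 2017.

[17] P. Shvartsman, "On Lipschitz selections of affine-set valued mappings," *Geom. Funct. Anal.*, 2001.

[18] Yu. Brudnyi and P. Shvartsman, "Whitney's extension problem for multivariate $C^{1,\omega}$-functions," *Trans. Amer. Math. Soc.*, 2001.

[19] A. Parusiński and A. Rainer, "Definable Lipschitz selections for affine-set valued maps," arXiv:2306.09155.

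## Appendix: Proofs

In parts A–C we fix one agent and write $S(v)=\min_uQ(u,v)$ for its reduced Hessian.

### A. Elimination Without Long Paths

**Lemma 3.** *For any matrix $H$ with $p$ columns, $\min_u\|Hu-z\|^2$ is a sum of squares of linear forms that each involve at most $p+1$ entries of $z$.*

*Proof.* Deleting dependent columns, assume that $H$ has full column rank $r\le p$. The Schur determinant formula and the Cauchy–Binet formula give

$$\min_u\|Hu-z\|^2=\frac{\det([H\;z]^\top[H\;z])}{\det(H^\top H)}=\sum_{|I|=r+1}\frac{\det([H\;z]_I)^2}{\det(H^\top H)},$$

where $I$ ranges over sets of rows. Each determinant in the sum is linear in $z_I$. ∎

*Proof of Theorem 1.* Take a depth-first spanning forest of the pose graph. Every edge joins a pose to one of its ancestors. Give leaves height one, so that all heights are at most $\ell$. Factor each $W_e$ to write $Q$ as a sum of squared rows. Assign an edge row to its deeper endpoint, and an observation $o$ to $a(o)$.

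We prove the following by induction on the height $j$ of a pose $a$. Minimizing the rows assigned to its subtree, over the poses of that subtree, leaves a sum of squares. Each square involves only proper ancestors of $a$ and at most $(p+1)^j$ landmarks.

The subtrees of distinct children share no rows, so they can be eliminated separately. The rows they leave, together with the rows assigned to $a$, have the form $h^\top u_a-z$. Each $z$ is linear in proper ancestors of $a$ and at most $(p+1)^{j-1}$ landmarks. Lemma 3 completes the induction.

Summing over the roots gives the width. Applying (1) with $t=\Theta(\eta^{-2})$ gives the size. ∎

*Proof of Lemma 2.* Apply (1) with $t=36$. This gives a matrix $Y$ with $\nu=O(m_i)$ nonzero entries and $S\preceq Y^\top Y\preceq2K_0S$.

Round these entries to the nearest multiple of $\frac14\sqrt{\mu/\nu}$, obtaining $Y'$. Then $\|Y'-Y\|\le\sqrt\mu/8$, and so

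$$\tfrac78\|Yv\|\le\|Y'v\|\le\tfrac98\|Yv\|.$$

Since $(9/7)^2<2$, the matrix $(8/7)^2Y'^\top Y'$ has distortion at most $4K_0$. The entries of $Y$ are at most $\sqrt{2K_0L}$ in absolute value. Each rounded entry and its position therefore take $O(\log(mK\kappa))$ bits. ∎

### B. A Least-Squares Finiteness Principle

The next lemma is the core of Theorem 2. In it, landmarks may have any dimension.

**Lemma 4.** *If every $W_e$ is a nonnegative multiple of the identity, then a form of width $2^p$ approximates $S$ with distortion $4^{p-1}$.*

*Proof.* A *system of level $c$* is a finite graph with weights $\tau_{ab}\ge0$ in which some vertices are *terminals*. Each terminal $a$ carries

- an orthogonal projector $\Pi_a$ on $\mathbb R^p$ of rank at least $c$, and
- a linear map $v\mapsto\zeta_a(v)\in\operatorname{range}\Pi_a$ that involves at most $2^{c-1}$ landmarks.

Neither the weights nor the projectors depend on $v$. The *value* of the system is

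$$\Phi(v)=\min\Big\{\sum_{\{a,b\}}\tau_{ab}\|x_a-x_b\|^2\;:\;x_a\in\mathbb R^p,\ \ \Pi_ax_a=\zeta_a(v)\text{ at terminals}\Big\}.$$

We use two exact operations.

*Attaching a terminal.* A penalty $\tau\|\Pi x_a-\zeta\|^2$ with $\zeta\in\operatorname{range}\Pi$ equals the minimum of $\tau\|x_a-x'\|^2$ subject to $\Pi x'=\zeta$. It can therefore be represented by a new terminal joined only to $a$.

*Removing a nonterminal.* If $\sum_b\tau_{ab}>0$, then

$$\min_{x_a}\sum_b\tau_{ab}\|x_a-x_b\|^2=\sum_{\{b,b'\}}\frac{\tau_{ab}\tau_{ab'}}{\sum_{b''}\tau_{ab''}}\|x_b-x_{b'}\|^2.$$

Isolated vertices can be dropped. So every system has the same value as a system of the same level in which all vertices are terminals.

An observation with $h\ne0$ is a penalty with $\tau=\|h\|^2$, $\Pi=hh^\top/\|h\|^2$ and $\zeta=hz(v)/\|h\|^2$. Hence $S$ is the value of a system of level one plus a form of width one.

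**Claim.** *Let $\Phi$ be the value of a system of level $c<p$. There are a system of level $c+1$ with value $\Phi'$, and a form $R$ of width $2^c$, such that*

$$\tfrac12\Phi\preceq\Phi'+R\preceq2\Phi.$$

To prove the claim, assume that all vertices are terminals. Put $\Pi_a^\perp=I-\Pi_a$, and let $\pi_a(x)=\Pi_a^\perp x+\zeta_a$ be the projection onto the affine constraint at $a$. Name the endpoints of each edge so that

$$\sigma:=\|\Pi_b\Pi_a^\perp\|\ge\|\Pi_a\Pi_b^\perp\|.$$

For that edge, define

$$\psi_{ab}(x)=\|\Pi_b\pi_a(x)-\zeta_b\|^2+\sigma^2\|\Pi_ax-\zeta_a\|^2.$$

Now drop all constraints and consider

$$\Psi(v)=\min_x\sum_{\{a,b\}}\tau_{ab}\big(\|x_a-x_b\|^2+\psi_{ab}(x_a)\big).$$

*Step 1: $\Psi\preceq2\Phi$.* If $x$ satisfies the constraints, then

$$\psi_{ab}(x_a)=\|\Pi_b(x_a-x_b)\|^2\le\|x_a-x_b\|^2.$$

*Step 2: $\Phi\preceq2\Psi$.* For every $x\in\mathbb R^p$, adding and subtracting $\pi_b(\pi_a(x))$ gives

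$$\pi_a(x)-\pi_b(x)=\big(\Pi_b\pi_a(x)-\zeta_b\big)-\Pi_b^\perp\big(\Pi_ax-\zeta_a\big).$$

The two terms are orthogonal. The vector $\Pi_ax-\zeta_a$ lies in the range of $\Pi_a$, and $\|\Pi_b^\perp\Pi_a\|\le\sigma$. Hence $\|\pi_a(x)-\pi_b(x)\|^2\le\psi_{ab}(x)$. Since $\pi_b$ is nonexpansive,

$$\|\pi_a(x_a)-\pi_b(x_b)\|^2\le2\psi_{ab}(x_a)+2\|x_a-x_b\|^2.$$

The points $\pi_a(x_a)$ satisfy the constraints. Summing over edges proves the step.

*Step 3: $\Psi=\Phi'+R$.* Write $\psi_{ab}(x)=\|\Gamma x-\phi(v)\|^2$, where

$$\Gamma=\begin{bmatrix}\Pi_b\Pi_a^\perp\\\sigma\Pi_a\end{bmatrix},\qquad\phi=\begin{bmatrix}\zeta_b-\Pi_b\zeta_a\\\sigma\zeta_a\end{bmatrix}.$$

Put $\bar x=\Gamma^+\phi$, where $\Gamma^+$ is the pseudoinverse. Both $\phi$ and $\bar x$ are linear in the same set of at most $2^c$ landmarks, and

$$\psi_{ab}(x)=\|\Gamma(x-\bar x)\|^2+\|\Gamma\bar x-\phi\|^2.$$

The last term does not depend on $x$ and has width $2^c$. Let $R$ be the weighted sum of these terms over all edges.

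If $\sigma=0$, then $\Gamma=0$ and nothing else remains. Otherwise consider

$$\Gamma^\top\Gamma=\Pi_a^\perp\Pi_b\Pi_a^\perp+\sigma^2\Pi_a.$$

The two summands act on orthogonal subspaces, and the first has norm exactly $\sigma^2$. So the largest eigenvalue is $\sigma^2$, with multiplicity at least $\operatorname{rank}\Pi_a+1\ge c+1$.

Let $\nu_1\ge\dots\ge\nu_p$ be the eigenvalues, and set $\nu_{p+1}=0$. Let $\Pi^{(j)}$ project onto the first $j$ vectors of a corresponding orthonormal eigenbasis. Since $\nu_1=\dots=\nu_{c+1}$,

$$\|\Gamma(x-\bar x)\|^2=\sum_{j=c+1}^p(\nu_j-\nu_{j+1})\,\|\Pi^{(j)}x-\Pi^{(j)}\bar x\|^2.$$

Each summand is a penalty of rank at least $c+1$ whose data involve at most $2^c$ landmarks. Attach a terminal for each penalty, and regard the old vertices as nonterminals. This is a system of level $c+1$, and the claim follows.

Apply the claim $p-1$ times. At level $p$ every terminal is fixed at $\zeta_a(v)$. After nonterminals are removed, the value is $\sum\tau_{ab}\|\zeta_a-\zeta_b\|^2$, which has width $2^p$. Adding the forms set aside along the way gives a form of width $2^p$ between $2^{-(p-1)}S$ and $2^{p-1}S$. Multiply it by $2^{p-1}$. ∎

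### C. Anisotropy and Keyframes

We use the following fact about volume sampling [15], [16]. Let $H$ have full column rank $p$, and draw a set $I$ of $p$ rows with probability proportional to $\det(H_I)^2$. For any $z$, put $U=H_I^{-1}z_I$ and $\hat u=H^+z$. Then

$$\mathbb EU=\hat u,\qquad\mathbb E\|H(U-\hat u)\|^2\le p\,\|H\hat u-z\|^2. \tag{5}$$

*Proof of Theorem 2.* For $a\in\mathcal K$, let $\hat u_a(v)$ minimize the observation terms at $a$, and let $S_a(v)$ be their minimum. Put $S_{\mathcal K}=\sum_{a\in\mathcal K}S_a$, which has width $p+1$ by Lemma 3. Then

$$Q(u,v)=S_{\mathcal K}(v)+\sum_{a\in\mathcal K}\|u_a-\hat u_a\|^2_{\Lambda_a}+Q'(u_{\mathcal K},u',v).$$

Here $u'$ collects the other poses, and $Q'$ contains all edges and the remaining observations. Let $S'(u_{\mathcal K},v)=\min_{u'}Q'$.

Regard the keyframes as additional landmarks. After factoring $W_e$, an edge with one endpoint in $\mathcal K$ becomes a sum of observations. An edge with both endpoints in $\mathcal K$ has width two. Replace every other $W_e$ by $\tau_eG$, which lowers $S'$ by a factor of at most $\chi$. In the coordinates $G^{1/2}u_a$, chosen separately in each component, Lemma 4 applies. After rescaling, we obtain a form $F'$ of width $2^p$ in $(u_{\mathcal K},v)$ with

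$$S'/\alpha\preceq F'\preceq S',\qquad\alpha=4^{p-1}\chi.$$

If $\mathcal K=\emptyset$, then $\alpha F'$ is the required form.

Otherwise, draw an independent volume-sampled estimate $U_a(v)$ at each keyframe, and define

$$F(v)=S_{\mathcal K}(v)+\mathbb E\,F'(U(v),v).$$

The sampling probabilities do not depend on $v$, and each outcome of $U_a$ is linear in at most $p$ landmarks. Thus $F$ has width $p2^p$. Jensen's inequality gives

$$F(v)\ge S_{\mathcal K}(v)+S'(\hat u,v)/\alpha\ge S(v)/\alpha.$$

For the upper bound, fix $v$ and let $u$ minimize $Q(\cdot,v)$. Put $\Delta=\sum_{a\in\mathcal K}\|u_a-\hat u_a\|_{\Lambda_a}^2$ and $Q_0=Q'(u_{\mathcal K},u',v)$, so that $S=S_{\mathcal K}+\Delta+Q_0$. Independence, (5) and A2 give

$$\mathbb EF'(U,v)\le\mathbb EQ'(U,u',v)\le Q'(\hat u,u',v)+p\rho\,S_{\mathcal K}.$$

By A2, the displacement $\hat u-u_{\mathcal K}$, extended by zero to the other poses, has edge energy at most $2\rho\Delta$. The triangle and Cauchy–Schwarz inequalities yield

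$$Q'(\hat u,u',v)\le\big(\sqrt{Q_0}+\sqrt{2\rho\Delta}\big)^2\le(1+2\rho)(Q_0+\Delta).$$

Since $p\ge2$, we conclude that $F\preceq(1+p\rho)S$. So $\alpha F$ is the required form.

In both cases, the size bound follows from (1) with $t=36$. ∎

*Proof of Lemma 1.* Fix a component whose positions lie within distance $D$ of $t_0$. Write a twist as $(\omega,\nu)$, with $\nu$ the velocity at $t_0$. For a pose $T_b$ at position $t_0+d$,

$$\|\mathrm{Ad}_{T_b^{-1}}(\omega,\nu)\|^2=\|\omega\|^2+\|\nu+\omega\times d\|^2=:G_b(\omega,\nu).$$

Let $G(\omega,\nu)=(1+D^2)\|\omega\|^2+\|\nu\|^2$. The inequality $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ gives both $G_b\preceq2G$ and $G\preceq(2+3D^2)G_b$. Including the condition number of $\Omega_e$, the anisotropy is at most $\chi_0(4+6D^2)$. ∎

### D. Analysis of Algorithm 1

*Proof of Theorem 3.* Stack the matrices $Z_iE_i$ into $Z$, so that $Z^\top Z=P^{-1}$. Stack the vectors $Z_i^{-1}w_i$ into $c$, and let

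$$\Theta=\operatorname{Diag}(Z_i^{-1}S_iZ_i^{-1}),\qquad0\preceq\Theta\preceq I.$$

Then $Z^\top(\Theta Zv+c)=S(v-v^\star)$.

Put $R=\sqrt{2\bar f}$. Each local LM model is nonnegative, so $w_i^\top S_i^{-1}w_i\le\|r_i\|^2$. Hence $\|c\|\le R$. In the same way, nonnegativity of $\widehat m$ gives $\|v^\star\|_S\le R$.

*Accuracy.* Let $e_t=P^{-1/2}(v^t-v^\star)$. Then $e_{-1}=e_0$ and $\|e_0\|\le\sqrt KR$. After the refreshes in round $t$, the stacked vectors satisfy

$$\|\xi^t-Zv^t\|\le R\vartheta^t,\qquad\|\gamma^t-\Theta\xi^t-c\|\le R\vartheta^t. \tag{6}$$

Since $\|P^{1/2}Z^\top\|=1$ and $(1+\theta)^2\le4$, the update becomes

$$e_{t+1}=2\theta Xe_t-\theta^2e_{t-1}+d_t,\qquad\|d_t\|\le8R\vartheta^t,$$

where

$$2\theta X=(1+\theta^2)I-(1+\theta)^2P^{1/2}SP^{1/2}.$$

The spectrum of $P^{1/2}SP^{1/2}$ lies in $[1/K,1]$, and $(1+\theta)^2/K=(1-\theta)^2$. So $X$ is symmetric with $\|X\|\le1$.

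Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind, with $\mathsf U_{-1}=0$. They satisfy $\|\mathsf U_j(X)\|\le j+1$. Solving the recurrence gives

$$e_t=\big(\theta^t\mathsf U_t(X)-\theta^{t+1}\mathsf U_{t-1}(X)\big)e_0+\sum_{j=0}^{t-1}\theta^j\mathsf U_j(X)\,d_{t-1-j}.$$

With $x=\theta/\vartheta=1-K^{-1/2}$, we have $(2t+1)x^t\le2\sqrt K$ and $\sum_{j\ge0}(j+1)x^j=K$. Since $\vartheta\ge\frac12$,

$$\|e_t\|\le2KR\vartheta^t+8KR\vartheta^{t-1}\le18KR\vartheta^t. \tag{7}$$

The choice of $\bar t$ gives $\|v^{\bar t}-v^\star\|_S^2\le\|e_{\bar t}\|^2\le\epsilon\bar f/2$. The final rounding satisfies $\|v-v^{\bar t}\|_S^2\le\epsilon\bar f/4$. By the equality case of (2), the model gap is at most $3\epsilon\bar f/4$.

*Bits.* For $t\ge1$, (6) and (7) show that both $\xi^t-\xi^{t-1}$ and $\gamma^t-\gamma^{t-1}$ have norm $O(KR\vartheta^t)$. At $t=0$ the same bound holds, because $\xi^0=0$ and $\|c\|\le R$.

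The $qn$ integers in each stacked refresh thus have mean square $O(K^2)$. By concavity of the logarithm, they take $O(n\log K)$ bits.

For the final download,

$$\sum_i\|E_iv^{\bar t}\|^2\le\|Zv^{\bar t}\|^2/\mu=O(K^2\bar f/\mu).$$

Its integers have mean square $O(K^2\kappa/\epsilon)$ and take $O(n\log(K\kappa/\epsilon))$ bits. Adding the $\bar t$ rounds of refreshes and the cost in Lemma 2 proves the theorem. ∎

*Proof of Corollary 1.* Suppose $f\le f^0$ and $\|g\|^2_{M^{-1}}>4\epsilon f^0$. The computed step $s=(u,v)$ satisfies $\|s+M^{-1}g\|_M^2\le2\epsilon f^0$, so $\|s\|_M\le2\|g\|_{M^{-1}}$. Applying (4) to $s/\beta$ shows that the new cost satisfies

$$f^+\le f+\frac{\widehat m(s)-f}{\beta}\le f-\frac{\|g\|_{M^{-1}}^2}{4\beta}<f-\frac{\epsilon f^0}{\beta}.$$

Thus $f^0$ remains an upper bound on the cost, and there are at most $\beta/\epsilon$ such steps.

Under the additional hypothesis, each such step multiplies $f-f^\star$ by at most $e^{-\sigma/(4\beta)}$. It can occur only while $f-f^\star>\epsilon f^0/\beta$. This gives the second bound. ∎

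### E. Lower Bounds

*Proof of Theorem 4.* Give every agent two cameras, placed at the same two distinct centers for all agents. Let them observe $m$ points that lie in front of both cameras and off the baseline. All agents then have the same Jacobian $J=[J_x\;J_y]$ and the same reduced Hessian $S_0$. Their residuals $r_i$ can be set freely through the measured pixels.

The two rays through each point are not parallel, so $J_y$ has rank $3m$. Hence

$$\mathcal R=\operatorname{range}J\cap(\operatorname{range}J_x)^\perp$$

has dimension at least $3m-12\ge m$. For $r_i\in\mathcal R$, we have $w_i=J_y^\top r_i$.

Choose $\lambda=3/\|J^+\|^2$. For $r\in\mathcal R$, write $J^+r=(u_r,v_r)$. Then $\langle v_r,J_y^\top r\rangle=\|r\|^2$ and

$$\|v_r\|_{S_0}^2\le\|r\|^2+\lambda\|J^+r\|^2\le4\|r\|^2.$$

By Cauchy–Schwarz, $\|S_0^{-1/2}J_y^\top r\|\ge\|r\|/2$.

By (2), every correct output $v$ satisfies

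$$\Big\|NS_0^{1/2}v+\sum_iS_0^{-1/2}J_y^\top r_i\Big\|\le\sqrt{2N\epsilon}.$$

So, with the other residuals fixed, two values of $r_i$ that share a correct output are within $4\sqrt{2N\epsilon}$ of each other.

Let $\mathcal X$ be a maximal subset of the ball of radius $N^{-1/2}$ in $\mathcal R$ whose pairwise distances exceed $4\sqrt{2N\epsilon}$. Comparing volumes gives

$$|\mathcal X|\ge(32N^2\epsilon)^{-m/2}\ge\epsilon^{-m/4}.$$

Draw the $r_i$ independently and uniformly from $\mathcal X$. Then $f\le1$.

Fix $i$, and condition on all random coins and on the other residuals. The server's output is now a function of the string uploaded by agent $i$, and each string is correct for at most one $r_i$. Fewer than $|\mathcal X|/2$ strings have length at most $\log_2|\mathcal X|-2$. Since the overall success probability is at least $2/3$, the upload is longer than this with probability at least $1/6$. Summing the expected lengths over $i$ proves the theorem. ∎

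*Proof of Theorem 5.* Put

$$k=\min\big\{\lfloor m/2\rfloor,\ \lfloor\sqrt{\chi/K}/22\rfloor\big\},\qquad\tau=\chi/9,\qquad\lambda=1/(9k).$$

Use one coordinate of each landmark, and form $\lfloor m/(2k)\rfloor$ disjoint groups of variables $(s,t)\in\mathbb R^k\times\mathbb R^k$. Assign a matrix $X\in\{0,1\}^{k\times k}$ to each group.

For each row $j$ of $X$, create a path with poses $0,\dots,2k+2$. Denote the first two coordinates of pose $a$ by $x_a$ and $x'_a$, and write $\Delta x_a=x_a-x_{a-1}$. Set

$$(z_0,\dots,z_{2k+2})=(0,s_j,0,t_1,0,\dots,t_k,0).$$

Let $c_1=1$, let $c_{2l+1}=-X_{jl}$ for $1\le l\le k$, and let $c_a=0$ for even $a$. The path has energy

$$\tau\sum_a(x_a-z_a)^2+\tau(x_0')^2+\tau(x'_{2k+2})^2+\sum_{a\ge1}\Big((\Delta x_a)^2+\tau(\Delta x'_a-c_a\Delta x_a)^2\Big).$$

Give any further pose coordinates unit edge weights, and add the damping $\lambda$.

The leading $2\times2$ block of each $W_e$ has determinant $\tau$ and trace at most $3\tau$. All eigenvalues of $W_e$ therefore lie in $[1/3,3\tau]$, so A1 holds with $G=I$. The full matrix has eigenvalues between $\lambda$ and $O(k\tau)$, so $\kappa=O(\chi m^2)$.

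On the path for row $j$,

$$s_j-(Xt)_j=\sum_{a\ge1}c_a\Delta(z-x)_a-\sum_{a\ge1}(\Delta x'_a-c_a\Delta x_a)+x'_{2k+2}-x'_0.$$

The edges with $c_a\ne0$ are disjoint. So the right side is a signed sum of at most $4k+6\le10k$ distinct residuals, each of weight $\tau$. The energy of the path is therefore at least

$$\frac{\tau\,(s_j-(Xt)_j)^2}{10k}. \tag{8}$$

Take two different instances. In some group, their matrices $X$ and $X'$ differ in a column $l$. Let $v$ vanish outside that group, let $t$ be the $l$th unit vector, and let $s=Xt$. By (8), the reduced form of the second instance is at least $\tau/(10k)$ at $v$.

In the first instance, choose $x=z$, $x_0'=0$ and $\Delta x'_a=c_a\Delta x_a$. All residuals of weight $\tau$ vanish. Each of the group's $k$ paths has energy at most $4$. The squared norm of all variables is at most $k(2k+5)+k+1\le9k^2$, so damping contributes at most $k$. The reduced form is therefore at most $5k$ at $v$.

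A common approximation of distortion $K$ would imply $\tau/(10k)\le5Kk$, that is, $\chi\le450Kk^2$. This contradicts the choice of $k$. Hence all

$$2^{k^2\lfloor m/(2k)\rfloor}\ge2^{km/4}$$

instances need distinct encodings, and some encoding has length $\Omega(km)$. ∎
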